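\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{exa}{Example}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Convergence Conditions and Worst-case Rates for the Value-Function Interior-point Method in Non-convex Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level problems with a non-convex lower level can be approximated by the Bi-level Value-Function-based Interior-point Method (BVFIM) of Liu et al.\ (2021). Its convergence theorem needs a level-bounded objective, ties the barrier weight to the relaxation parameter, and gives no rate. We give necessary and sufficient conditions on the parameters for convergence. They relax the original condition, and they correct the original theorem when only the upper objective is level-bounded. We also remove level-boundedness: one problem-independent schedule works for all feasible continuous problems definable from polynomials and the exponential function whose upper objective is bounded below. Finally, we determine the worst-case rate for level-bounded polynomial problems of degree $d$ with $m$ upper and $n$ lower variables. With parameters of size $\eps$, the distance to the solution set is $O(\eps^{1/K})$, and the best $K$ is $\Theta(d^{\,mn+m+n})$ for fixed $m,n$. No convexity, growth condition, constraint qualification or genericity is assumed.
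\end{abstract}

\section{Introduction}

Hyper-parameter selection, meta learning and architecture search all choose one group of variables while a second group is fixed by training. Bi-Level Optimization (BLO) expresses this nesting as
\begin{equation}\label{blo}
\min_{x\in\X,\ y\in\R^n}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\argmin_{z\in\R^n}f(x,z),
\end{equation}
where $\X\subset\R^m$ is compact, $F$ is the Upper-Level (UL) objective and $f$ is the Lower-Level (LL) objective. In learning problems $f(x,\cdot)$ is usually non-convex, and $S(x)$ can jump as $x$ moves. It is also often unbounded. For example, the layers of a two-layer linear network can be rescaled without changing any loss.

\subsection{Related Work}

\textbf{Value-Function-Based Methods.} The constraint in Eq.~\eqref{blo} can be written through the LL optimal value \cite{outrata,yezhu} and then relaxed \cite{lxy}. Liu, Liu, Yuan, Zeng and Zhang \cite{bvfim} regularize this value with weight $\mu_1$, relax it by $\mu_2$, and add to $F$ a logarithmic barrier of weight $\tau$ and a quadratic term of weight $\theta$. This is BVFIM. Their Theorem~1 assumes $C^1$ data, nonempty sets $S(x)$, and that $F$ or $f$ is level-bounded. It states that if the parameters vanish and $\tau\ln\mu_2\to0$, then limits of minimizers of the approximations solve the BLO, and the corresponding optimal values converge. The extension \cite{bvfsm} treats other barriers and penalties, constraints and pessimistic problems. Its guarantees are again asymptotic.

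\textbf{Rates under LL Growth.} Quantitative results for penalty methods typically assume a Polyak--\L ojasiewicz (PL) inequality or an LL error bound that is uniform in $x$ \cite{shen,kwon}. For problems without a UL variable, H\"olderian error bounds are used in \cite{csjw,sharp}. A growth condition that is uniform in $x$ excludes the basic situation in which two separate local minima exchange roles as the global one.

\textbf{Polynomial Problems.} Polynomial BLOs are very expressive: every semialgebraic function is the value function of one \cite{hard}. Jeyakumar et al.\ \cite{jllp} give an explicit H\"older exponent for the LL solution map, and general effective \L ojasiewicz inequalities appear in \cite{kollar,dk,basu}. Closest to our rate analysis are the error bounds of Li, Mordukhovich, Nghia and Pham \cite{lmnp} for semi-infinite polynomial systems with bounded index sets. They express a subgradient through finitely many active indices and apply the gradient inequality of \cite{dk} to the resulting Lagrangian. We follow this strategy. For Eq.~\eqref{blo}, their argument uses $m+n+1$ indices in $\R^n$, so its exponent has order at least $d^{\,n^2+mn+m+n}$, and it requires the LL variable to be confined to a bounded set.

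\begin{table}[t]
\centering\small
\caption{Convergence results for BVFIM. LB means level-bounded, and $\eps,\eta,\zeta$ are defined in Eq.~\eqref{par}. The conditions in the middle block are necessary and sufficient for the class shown.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Result&Data&Boundedness&Parameters&Rate\\
\midrule
\cite{bvfim}&$C^1$&$F$ or $f$ LB&$\tau\ln\mu_2\to0$&--\\
\midrule
Thms.~\ref{main}, \ref{exact}&continuous&$f$ LB&$\eta\to0$&--\\
&continuous&$F$ LB&$\eta\to0$, $\zeta$ bounded&--\\
&definable&$F$ bounded below&$\zeta\to0$, $\eps$ small against $\theta$&--\\
\midrule
Thms.~\ref{rate}, \ref{lower}&degree $d$&$F$ or $f$ LB&all equal&$\eps^{1/\Theta(d^{mn+m+n})}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}

We leave the sub-problems of BVFIM unchanged and strengthen its convergence theorem in three ways (Table~\ref{tab}).
\begin{enumerate}
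\item We characterize the parameter schedules that converge on all level-bounded problems. The condition $\tau\ln\mu_2\to0$ is not necessary. When only $F$ is level-bounded it is not sufficient either, and we supply the missing condition.
\item We prove convergence without level-boundedness, differentiability, or solvability of the LL problem at every $x$. For each o-minimal structure, we characterize the schedules that work for all problems definable in it.
\item For polynomial data we prove an explicit rate with exponent of order $d^{\,mn+m+n}$, and we construct problems on which BVFIM is this slow. The main step is an error bound that uses only $m$ competing LL minimizers, even when they escape to infinity.
\end{enumerate}
Like the theorem of \cite{bvfim}, these results concern global minimizers of the sub-problems, here up to a vanishing error. They do not bound the cost of solving a sub-problem.

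\section{Value-Function Barrier Approximations for BLOs}\label{sec2}

Write $w=(x,y)$. The optimistic value function is $\varphi(x)=\inf_{y\in S(x)}F(x,y)$, with $\varphi(x)=+\infty$ if $x\notin\X$ or $S(x)=\emptyset$. Put $v^*=\inf\varphi$ and, for $\eps\ge0$,
\[
\Gamma_\eps=\{w\in\X\times\R^n:\ f(x,y)\le f(x,z)+\eps(1+\|z\|^2)\ \text{ for all }z\in\R^n\}.
\]
Thus $\Gamma:=\Gamma_0$ is the feasible set of Eq.~\eqref{blo}. Its solution set is denoted by $\Gamma^*$.

A \emph{schedule} is a sequence $(\mu_{k,1},\mu_{k,2},\theta_k,\tau_k)\in(0,1]^4$ tending to zero. BVFIM uses the slack
\[
s_k(w)=\inf_{z}\Big\{f(x,z)+\frac{\mu_{k,1}}2\|z\|^2\Big\}+\mu_{k,2}-f(x,y)
\]
and minimizes
\begin{equation}\label{Pk}
P_k(w)=F(w)+\frac{\theta_k}2\|y\|^2-\tau_k\ln\frac{s_k(w)}{\mu_{k,2}},
\end{equation}
where $P_k(w)=+\infty$ if $x\notin\X$ or $s_k(w)\le0$. Set $\varphi_k(x)=\inf_yP_k(x,y)$ and $v_k=\inf P_k$. The function called $\varphi_k$ in \cite{bvfim} is ours minus the constant $\tau_k\ln\mu_{k,2}$. This normalization, familiar from modified barriers \cite{polyak}, changes no minimizer, and the constant tends to zero under the hypothesis of \cite{bvfim}.

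Three quantities govern the analysis:
\begin{equation}\label{par}
\eps_k=\mu_{k,1}+\mu_{k,2},\qquad
\eta_k=\tau_k\ln\Big(1+\frac{\mu_{k,1}}{\mu_{k,2}}\Big),\qquad
\zeta_k=\tau_k\ln\Big(1+\frac{\mu_{k,1}}{\theta_k\mu_{k,2}}\Big).
\end{equation}
The first measures infeasibility. The other two measure how much the barrier rewards a point for having a large slack.

\begin{pro}\label{basic}
If $w\in\Gamma$, then $P_k(w)\le F(w)+\frac{\theta_k}2\|y\|^2$. If $P_k(w)<\infty$, then $w\in\Gamma_{\eps_k}$ and
\begin{align}
P_k(w)&\ge F(w)-\eta_k-\ln(1+\|y\|^2),\label{b1}\\
P_k(w)&\ge F(w)-\eta_k(1+\|y\|^2),\label{b2}\\
P_k(w)&\ge F(w)+\tfrac{\theta_k}4\|y\|^2-2\zeta_k.\label{b3}
\end{align}
\end{pro}

\section{Theoretical Investigations}\label{sec3}

This section determines when the approximations converge. Proofs are given in the Appendix. We write $\cl\varphi$ for the lower semicontinuous hull of $\varphi$.

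\begin{defi}
The functions $\varphi_k$ \emph{epiconverge} to $\phi$ if, at every $x$, we have $\liminf\varphi_k(x_k)\ge\phi(x)$ for all sequences $x_k\to x$, and $\limsup\varphi_k(x_k)\le\phi(x)$ for some such sequence. A schedule is \emph{valid} for a problem if
\begin{enumerate}
\item $\varphi_k$ epiconverges to $\cl\varphi$, and $v_k\to v^*$;
\item whenever $\varphi_k(x_k)-v_k\to0$, every accumulation point of $\{x_k\}$ minimizes $\cl\varphi$.
\end{enumerate}
\end{defi}

\begin{defi}
A function on $\X\times\R^n$ is \emph{level-bounded} if all its sublevel sets are bounded.
\end{defi}

Since $\X$ is compact, this agrees with the locally uniform notion in \cite{bvfim}. Our only standing assumption is the following.

\begin{asu}\label{A1}
$F$ and $f$ are continuous on $\X\times\R^n$, and $\Gamma\ne\emptyset$.
\end{asu}

The set $\Gamma$ is closed, so $\cl\varphi=\varphi$ when $F$ or $f$ is level-bounded. In general the hull cannot be avoided, because every epi-limit is lower semicontinuous.

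Without level-boundedness, we use the term in $\theta$ to confine $y$ to a growing ball, and we need the relaxation to be accurate on that ball. For $\theta\in(0,1]$, let $\omega(\theta)$ be the supremum of all $\eps\in[0,1]$ with this property: for every $w\in\Gamma_\eps$ with $\|y\|\le1/\theta$ there is $w'\in\Gamma$ such that
\begin{equation}\label{omega}
\|w-w'\|+|F(w)-F(w')|\le\theta .
\end{equation}
Below, $\mathcal O$ is an o-minimal structure on the real field \cite{vdm}. A problem is \emph{definable} if $\X$, $F$ and $f$ are definable in $\mathcal O$.

\begin{lemma}\label{lemomega}
The function $\omega$ is positive. It is definable if the problem is definable.
\end{lemma}

\begin{thm}\label{main}
A schedule is valid in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is level-bounded and $\eta_k\to0$;
\item[(b)] $F$ is level-bounded, $\eta_k\to0$ and $\sup_k\zeta_k<\infty$;
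\item[(c)] $F$ is bounded below, $\zeta_k\to0$, and $\eps_k<\omega(\theta_k)$ for large $k$.
\end{enumerate}
\end{thm}

\begin{thm}\label{exact}
A schedule is valid
\begin{enumerate}
\item[(a)] for all problems with level-bounded $f$ if and only if $\eta_k\to0$;
\item[(b)] for all problems with level-bounded $F$ if and only if $\eta_k\to0$ and $\sup_k\zeta_k<\infty$;
\item[(c)] for all definable problems with $F$ bounded below if and only if $\zeta_k\to0$ and, for every definable $\psi:(0,1]\to(0,\infty)$, we have $\eps_k<\psi(\theta_k)$ for large $k$.
\end{enumerate}
If a condition fails, then for some problem in the class exact minimizers of $\varphi_k$ accumulate at a point that does not minimize $\cl\varphi$. In (a) and (b) this problem can be taken smooth.
\end{thm}

The hypothesis $\tau_k\ln\mu_{k,2}\to0$ of \cite{bvfim} implies $\eta_k\to0$. So does $\mu_{k,1}\le\mu_{k,2}$, however fast these parameters decay. On the other hand, $\mu_{k,1}=\mu_{k,2}=\tau_k=1/k$ and $\theta_k=e^{-k^2}$ satisfy that hypothesis while $\zeta_k\ge k$. Example~\ref{ex2} then contradicts \cite[Theorem~1]{bvfim} as stated. The proof there treats the barrier term as nonnegative, which is true only when the slack is at most one.

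For semialgebraic problems, the last condition in (c) means $\ln\eps_k/\ln\theta_k\to\infty$. One valid schedule is $\theta_k=\tau_k=1/k$, $\mu_{k,1}=\mu_{k,2}=e^{-k}$. The structure $\R_{\exp}$ contains networks with ReLU, sigmoid or softmax layers and cross-entropy losses. Its univariate functions are eventually bounded by a finite iterate of $\exp$ \cite{vdm94}. There the condition means that $1/\eps_k$ eventually exceeds each such iterate at $1/\theta_k$, so it suffices to replace $e^{-k}$ by $1/\exp^{\circ k}(k)$. Such decay is impractical, but it is necessary for a schedule that must cover the whole class.

\section{Convergence Rate Analysis}\label{sec4}

We now quantify convergence for polynomial data, which may be arbitrarily degenerate.

\begin{asu}\label{A2}
$F$ and $f$ are polynomials of degree at most $d$, where $d\ge2$, and $\X$ is defined by finitely many inequalities $c_j(x)\le0$ with polynomials of degree at most $d$.
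\end{asu}

For $m,n\ge1$ put
\[
N=mn+m+n,\qquad K=K(m,n,d)=256\,(40d)^N .
\]
Positive constants $c,C$ may depend on the data and may change from line to line. We first need a gradient inequality in which multipliers do not contribute to the power of the degree.

\begin{lemma}\label{grad}
Let $A,B$ be real polynomials in $(u,\lambda)\in\R^p\times\R^q$, of degree at most $r\ge1$ in $u$ and at most one in $\lambda$. Let $\mathcal C$ be a compact set on which $B>0$, and put $G=A/B$ and $\kappa=2\binom{p+q+2}{p}(2r)^p2^{q+2}$. There are $c,\bar\eps>0$ such that $\|\nabla G\|\ge c\,G^{1-1/\kappa}$ at all points of $\mathcal C$ with $0<G<\bar\eps$.
\end{lemma}

The next error bound makes no assumption on the LL problem beyond its degree.

\begin{pro}\label{eb}
Let $f,c_1,\dots,c_J$ be polynomials on $\R^m\times\R^n$ of degree at most $d$, where $d\ge2$. Define
\[
\Omega_\eps=\{w:\ c_j(w)\le\eps\ \text{ for all }j,\quad f(x,y)\le f(x,z)+\eps(1+\|z\|^2)\ \text{ for all }z\},
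\]
and suppose $\Omega_0\neq\emptyset$. For every $R>0$ there is $C$ such that
\[
\dist(w,\Omega_0)\le C\eps^{1/K}\qquad\text{for all }\eps\ge0\text{ and all }w\in\Omega_\eps\text{ with }\|w\|\le R .
\]
\end{pro}

\begin{thm}\label{rate}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item[(a)] Suppose $F$ or $f$ is level-bounded and $\eta_k\to0$. Then the schedule is valid. If $P_k(w_k)\le v_k+\delta_k$ with $0\le\delta_k\to0$, then for large $k$
\begin{gather*}
-C\big(\eps_k^{1/K}+\eta_k\big)\le v_k-v^*\le C\theta_k,\\
\dist(w_k,\Gamma^*)\le C(\eps_k+\theta_k+\eta_k+\delta_k)^{1/K}.
\end{gather*}
\item[(b)] Suppose only that $F$ is bounded below on $\X\times\R^n$, and put $K'=K(m+1,n,2d)$. Every schedule with $\zeta_k\to0$ and $\eps_k\le\theta_k^{(d+3)K'}$ is valid. If $\Gamma^*\ne\emptyset$, then $|v_k-v^*|\le C\theta_k+2\zeta_k$ for large $k$.
\end{enumerate}
\end{thm}

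The power of $d$ in part (a) cannot be reduced.

\begin{thm}\label{lower}
Let $m,n\ge1$, $d\ge12m$ and $L=m^{-m}(d/12)^N$. There is a problem satisfying Assumptions~\ref{A1} and~\ref{A2}, with $\X$ a box, $F$ linear and $f$ level-bounded, that has the following property. For every schedule with $\mu_{k,1}\le\mu_{k,2}$, all large $k$ and every minimizer $w_k$ of $P_k$,
\[
v^*-v_k\ge c\,\eps_k^{1/L},\qquad \dist(w_k,\Gamma^*)\ge c\,\eps_k^{1/L}.
\]
\end{thm}

To compare the two theorems, take all four parameters equal. Let $K^*$ be the infimum of all $t>0$ such that exact minimizers satisfy $\dist(w_k,\Gamma^*)=O(\eps_k^{1/t})$ on every problem in Theorem~\ref{rate}(a). For $d\ge12m$ we obtain
\[
m^{-m}(d/12)^{mn+m+n}\ \le\ K^*\ \le\ 256\,(40d)^{mn+m+n}.
\]
Hence $K^*=\Theta(d^{\,mn+m+n})$ for fixed $m,n$. If also $m\le2^{n+1}$, the left side is at least $(d/24)^N$, so $(K^*)^{1/N}$ is determined up to an absolute factor.

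\section{Toy Examples}\label{sec5}

Three small problems show why each parameter condition is needed. In all of them $F\ge0$. The function $s_k$ is upper semicontinuous, so $P_k$ is lower semicontinuous and, by Eq.~\eqref{b3}, attains its minimum. We also use the following observation: if $0\in S(x)$, then $s_k(x,\cdot)\le\mu_{k,2}$, and hence $\varphi_k(x)\ge\inf_yF(x,y)$.

\begin{exa}[The condition on $\eta_k$]\label{ex1}
Suppose $\eta_k\ge6\gamma>0$ along a subsequence. Take $\X=\{0,1\}$, $f=(y-x)^2$ and $F=\gamma y^2$. Both objectives are level-bounded, and $\varphi(0)=0<\gamma=\varphi(1)$. We have
\[
s_k(1,1)=\mu_{k,2}+\frac{\mu_{k,1}}{2+\mu_{k,1}}\ge\mu_{k,2}+\frac{\mu_{k,1}}3 .
\]
Concavity of the logarithm gives $\varphi_k(1)\le\gamma+\theta_k/2-\eta_k/3$. This is eventually negative along the subsequence, whereas $\varphi_k(0)\ge0$. The method therefore selects the wrong point $x=1$.
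\end{exa}

\begin{exa}[The conditions on $\zeta_k$]\label{ex2}
Take $\X=\{0,1\}\times[0,1]$ and $f=x_1(3x_2^2y^4-4x_2y^3)$. If $x_1x_2=0$, then $S(x)=\R$. If $x=(1,t)$ with $t>0$, then
\[
f(x,u/t)-f(x,1/t)=t^{-2}(u-1)^2(3u^2+2u+1)\ge\tfrac23t^{-2}(u-1)^2 .
\]
So $S(x)=\{1/t\}$. Since $(u-1)^2+u^2\ge1/2$, we also get $s_k(x,1/t)\ge\mu_{k,2}+\mu_{k,1}/(4t^2)$. For $\gamma\in(0,1]$ and $t_k=\sqrt{\theta_k/(4\gamma)}$ it follows that, for large $k$,
\[
v_k\le F\big((1,t_k),1/t_k\big)+2\gamma-\zeta_k-\tau_k\ln\gamma .
\]
\begin{enumerate}
\item[(i)] If $\zeta_k\not\to0$, choose $\gamma$ so that $\zeta_k\ge4\gamma$ along a subsequence, and let $F=\gamma x_1$.
\item[(ii)] If $\zeta_k$ is unbounded, put $\gamma=1$ and choose $k_1<k_2<\cdots$ with $\zeta_{k_j}\ge2j$ and $t_{k_j}$ strictly decreasing. Let $F=x_1+\chi(y)$, where $\chi$ is smooth, even and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(1/t_{k_j})=j$. This $F$ is level-bounded.
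\end{enumerate}
In both cases $v_k<0$ eventually along the subsequence, while $\varphi_k\ge0$ on $\{x_1=0\}$. All minimizers then have $x_1=1$. But $\varphi\ge\gamma$ on $\{x_1=1\}$ and $v^*=0$.
\end{exa}

\begin{exa}[The condition on $\eps_k$]\label{ex3}
Let $\psi:(0,\infty)\to(0,1]$ be continuous, and suppose $\eps_k\ge\psi(\theta_k)$ along a subsequence. Take $\X=\{0,1\}$, $n=3$ and
\[
f=y_1^4\,\psi(y_1^4)+(y_3-x)^2,\qquad F=\tfrac12(1-x)+x(y_1y_2-1)^2,
\]
where the first term of $f$ is zero at $y_1=0$. Then $\varphi(0)=1/2$, $\varphi(1)=1$ and $\varphi_k(0)\ge1/2$. At $x=1$, $y=(\theta_k^{1/4},\theta_k^{-1/4},1)$ we have $F=0$ and, eventually along the subsequence,
\[
s_k\ge\mu_{k,2}+\mu_{k,1}/3-\theta_k\eps_k\ge(1-\theta_k)\mu_{k,2}.
\]
Thus $\varphi_k(1)\le o(1)$, and the method selects $x=1$. Every schedule admits such a $\psi$, by interpolation. Hence no schedule is valid for all continuous problems with $F\ge0$, and the condition in Theorem~\ref{main}(c) has to depend on the problem.
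\end{exa}

\section{Conclusions}

Convergence of BVFIM is decided by $\eta_k$, by $\zeta_k$, and by the size of $\eps_k$ relative to $\theta_k$. A suitable schedule replaces level-boundedness, and for definable problems it can be fixed in advance. On level-bounded polynomial problems the worst-case exponent has order $d^{\,mn+m+n}$. We have not determined its leading constant, its behavior for $d<12m$, or the smallest admissible power of $\theta_k$ in Theorem~\ref{rate}(b).

\appendix
\section*{Appendix}
Sections~\ref{appA}, \ref{appB} and~\ref{appC} contain the proofs for Sections~\ref{sec2}, \ref{sec3} and~\ref{sec4}.

\section{Proofs for Section~\ref{sec2}}\label{appA}

\subsection{Proof of Proposition~\ref{basic}}
We drop the index $k$. On $\Gamma$ we have $s\ge\mu_2$, which gives the upper bound. If $s(w)>0$, then $f(x,y)<f(x,z)+\frac{\mu_1}2\|z\|^2+\mu_2$ for all $z$, so $w\in\Gamma_\eps$. Taking $z=y$ in the definition of $s$ gives
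\begin{equation}\label{slack}
s(w)/\mu_2\le1+a\|y\|^2/2,\qquad a=\mu_1/\mu_2 .
\end{equation}
The right side is at most $(1+a)(1+\|y\|^2)$. By Bernoulli's inequality it is at most $(1+a)^{1+\|y\|^2}$. Since $\tau\le1$, it is also at most
\[
\Big(1+\frac{2\tau a}\theta\Big)\Big(1+\frac{\theta\|y\|^2}{4\tau}\Big)\le\Big(1+\frac a\theta\Big)^2\exp\frac{\theta\|y\|^2}{4\tau}.
\]
Inserting these three bounds into Eq.~\eqref{Pk} gives Eqs.~\eqref{b1}--\eqref{b3}.\qed

\section{Proofs for Section~\ref{sec3}}\label{appB}

\subsection{Proof of Lemma~\ref{lemomega}}
If $\omega(\theta)=0$, there are $w_j\in\Gamma_{1/j}$ with $\|y_j\|\le1/\theta$ for which no $w'\in\Gamma$ satisfies Eq.~\eqref{omega}. A subsequence converges to some $w'$. Passing to the limit in the definition of $\Gamma_{1/j}$, for each fixed $z$, shows $w'\in\Gamma$. Continuity of $F$ gives a contradiction. Finally, $\omega$ is given by a first-order formula in the data, so it is definable when they are.\qed

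\subsection{Proof of Theorem~\ref{main}}
In case (a) the set $\Gamma$ is compact, and in the other cases $F$ is bounded below. So $v^*$ is finite. We first show that, for every $b\in\R$ and along any subsequence,
\begin{equation}\label{claim}
P_k(w_k)\le b\ \text{ and }\ x_k\to\bar x\quad\Longrightarrow\quad\cl\varphi(\bar x)\le b .
\end{equation}

In cases (a) and (b) the sets $\{P_k\le b\}$ are bounded uniformly in $k$. Indeed, their points satisfy $f(w)\le f(x,0)+1$ and, by Eq.~\eqref{b3}, $F(w)\le b+2\zeta_k$. So we may assume $w_k\to(\bar x,\bar y)$. This limit lies in $\Gamma$, because $w_k\in\Gamma_{\eps_k}$. By Eq.~\eqref{b2} and $\eta_k\to0$, we get $\varphi(\bar x)\le F(\bar x,\bar y)\le b$.

In case (c), Eq.~\eqref{b3} shows that $\theta_k\|y_k\|^2$ is bounded. Hence $\|y_k\|\le1/\theta_k$ for large $k$. As $\eps_k<\omega(\theta_k)$, there are $w_k'\in\Gamma$ with $x_k'\to\bar x$ and
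\begin{equation}\label{casec}
\varphi(x_k')\le F(w_k)+\theta_k\le P_k(w_k)+2\zeta_k+\theta_k .
\end{equation}
This proves Eq.~\eqref{claim}, and with it the liminf condition for epiconvergence.

Proposition~\ref{basic} gives $\limsup\varphi_k(x)\le\varphi(x)$ for every $x$. The upper epi-limit of $\varphi_k$ is therefore at most $\varphi$. It is lower semicontinuous \cite[Proposition~7.4]{rw}, so it is at most $\cl\varphi$. Thus $\varphi_k$ epiconverges to $\cl\varphi$.

The same pointwise bound gives $\limsup v_k\le v^*$. Compactness of $\X$ and Eq.~\eqref{claim} give $\liminf v_k\ge\inf\cl\varphi=v^*$. Finally, if $\varphi_k(x_k)-v_k\to0$, the liminf condition gives $\cl\varphi(\bar x)\le v^*$ at every accumulation point $\bar x$.\qed

\subsection{Proof of Theorem~\ref{exact}}
Sufficiency follows from Theorem~\ref{main} and Lemma~\ref{lemomega}. Example~\ref{ex1} shows that $\eta_k\to0$ is necessary in (a) and (b). Example~\ref{ex2}(ii) shows that $\zeta_k$ must be bounded in (b). The data of Example~\ref{ex2}(i) are semialgebraic, hence definable, so $\zeta_k\to0$ is necessary in (c).

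Now suppose $\eps_k\ge\psi(\theta_k)$ infinitely often for a positive definable $\psi$. By the monotonicity theorem \cite{vdm}, $\psi$ is continuous on some interval $(0,t_0]$. Apply Example~\ref{ex3} to the continuous definable function $t\mapsto\min\{1,\psi(\min\{t,t_0\})\}$.\qed

\section{Proofs for Section~\ref{sec4}}\label{appC}

We use the following known facts. The symbol $\partial$ denotes the Clarke subdifferential.
\begin{enumerate}
\item[(F1)] Semialgebraic families of nonempty sets have semialgebraic selections. In a semialgebraic family of finite sets, the cardinalities are bounded. An infinite semialgebraic set contains a regular $C^1$ arc. Puiseux expansion embeds the field of germs at $0^+$ of semialgebraic functions into the algebraically closed field $\mathbb K$ of complex Puiseux series \cite{bcr,vdm}.
\item[(F2)] A locally Lipschitz semialgebraic function $h$ takes finitely many values on $\{0\in\partial h\}$ \cite{bdls}. A smooth semialgebraic function on a sphere has finitely many critical values \cite{bcr}.
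\item[(F3)] (\L ojasiewicz.) Near a zero of a real analytic function $G$, we have $\|\nabla G\|\ge c|G|^\vartheta$ for some $c>0$ and $\vartheta\in(0,1)$.
\item[(F4)] A subset of $\mathbb K^a\times\mathbb K^b$ defined by polynomials of degrees at most $r_1,r_2\ge1$ in the two groups of variables has at most $\binom{a+b}a r_1^ar_2^b$ irreducible components. Indeed, it is an open part of a linear section of the Segre--Veronese variety, whose degree is this number, and B\'ezout's inequality applies \cite[Section~12.3]{fulton}.
\item[(F5)] (Yomdin \cite[Chapter~1]{yc}.) For a polynomial $g$ of degree at most $d$ on $\R^n$, the set $\{g(y):\|y\|\le R,\ \|\nabla g(y)\|\le\gamma\}$ has measure at most $C(n,d)R\gamma$. The constant does not depend on the coefficients.
\item[(F6)] The maximum of a smooth family of functions over a compact index set is locally Lipschitz. Its Clarke subdifferential is the convex hull of the active gradients \cite[Theorem~10.31]{rw}.
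\end{enumerate}

\subsection{Proof of Lemma~\ref{grad}}
As in \cite{dk}, we minimize the gradient norm over level sets and bound the degree of the result. By compactness it suffices to work near a zero $\xi_0\in\mathcal C$ of $G$. Choose a ball $\{b\le0\}$, where $b(\xi)=\|\xi-\xi_0\|^2-\rho^2$, on which $B>0$ and (F3) holds. We may assume that $G$ takes a positive value on this ball. For small $\eps>0$ put
\[
E=A-\eps B,\qquad T=\sum_j\Big(\frac{\partial E}{\partial\xi_j}\Big)^2,\qquad\sigma(\eps)=\min\{T(\xi):E(\xi)=0,\ b(\xi)\le0\}.
\]
On $\{E=0\}$ we have $\nabla E=B\nabla G$. Thus $\sigma(\eps)\ge c\eps^{2\vartheta}$. Since $\sigma$ is semialgebraic, $\sigma(\eps)\sim a\eps^\gamma$ with $a>0$ and a rational $\gamma<2$. It suffices to show that the denominator of $\gamma$ is at most $\kappa/2$, for then $\gamma/2\le1-1/\kappa$.

By (F3), $\nabla E\ne0$ on the feasible set. By (F2), applied to $G$ on the sphere $\{b=0\}$, the vectors $\nabla E$ and $\nabla b$ are independent at its boundary points when $\eps$ is small. So minimizers have Lagrange multipliers $\nu_1,\nu_2$ with $\nu_2b=0$. Select a minimizer and its multipliers semialgebraically in $\eps$. One of $b$ and $\nu_2$ vanishes along this selection for all small $\eps$; call it $g$. The selection solves
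\[
\nabla T+\nu_1\nabla E+\nu_2\nabla b=0,\qquad E=0,\qquad g=0 .
\]

Let $Z\subset\mathbb K^{p}\times\mathbb K^{q+2}$ be the solution set of this system over $\mathbb K$, with $\eps$ the Puiseux variable. The equations have degree at most $2r$ in $u$ and at most $2$ in $(\lambda,\nu_1,\nu_2)$. By (F4), $Z$ has at most $\kappa/2$ irreducible components. In the function field of each component, the differentials over $\mathbb K$ satisfy $dT=-\nu_1\,dE-\nu_2\,db=0$, because $E=0$ and either $b=0$ or $\nu_2=0$. As $\mathbb K$ is algebraically closed of characteristic zero, $T$ is constant on the component. Hence $T(Z)$ has at most $\kappa/2$ elements. By (F1), one of them is the Puiseux series of $\sigma$.

The automorphism of $\mathbb K$ given by $\eps^t\mapsto e^{2\pi it}\eps^t$, $t\in\mathbb Q$, fixes the coefficients of $T$ and of the system. It therefore permutes $T(Z)$. Its $j$-th power sends $\sigma$ to a series with leading coefficient $ae^{2\pi ij\gamma}$. The number of distinct such coefficients is the denominator of $\gamma$, which is thus at most $\kappa/2$.\qed

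\subsection{Proof of Proposition~\ref{eb}}

\textbf{Step 1: a residual with a compact index set.} Let $D\in\{d,d+1\}$ be even. For $p=(p_0,p')\in\R\times\R^n$ and a number $\beta\ge0$ to be chosen in Step~2, put
\[
a(x,t,p)=p_0^D\big(t-f(x,p'/p_0)\big),\qquad b(p)=\|p\|^D+\beta p_0^D .
\]
Both are polynomials, homogeneous of degree $D$ in $p$. Define
\[
H(w)=\max_{\|p\|=1}\frac{a(x,f(w),p)}{b(p)}=\sup_{z\in\R^n}\frac{f(x,y)-f(x,z)}{(1+\|z\|^2)^{D/2}+\beta}\ \ge0 .
\]
Let $\{g_j\}$ consist of the $c_j$ and the $2n$ polynomials $\pm\partial f/\partial y_i$, and set
\[
\Phi=\max\{H,\ \max_jg_j\}.
\]
The zero set of $\Phi$ is $\Omega_0$. Let $w\in\Omega_\eps$ with $\|w\|\le R$ and $0<\eps\le1$. Then $H(w)\le\eps$. Testing with $z=y\pm\sqrt\eps\,e_i$ and using Taylor's formula gives $|\partial f/\partial y_i|\le C\sqrt\eps$ at $w$. Therefore
\begin{equation}\label{res}
\Phi(w)\le C\sqrt\eps .
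\end{equation}

\textbf{Step 2: choice of $\beta$.} Let $h(x,t)=\max_{\|p\|=1}a(x,t,p)$. Let $V(x,t)\subset\R^{m+1}$ be the set of gradients $\nabla_{(x,t)}a(x,t,p)$ at maximizers $p$. Neither object depends on $\beta$. Call $(x,t)$ a \emph{corner} if $V(x,t)$ spans $\R^{m+1}$.

Each level set of $h$ contains finitely many corners. Otherwise, by (F1), it would contain a regular arc of corners. Fix an interior point of the arc and a maximizer $p$ there. Along the arc, $a(\cdot,\cdot,p)$ is maximal at that point, so its gradient is orthogonal to the tangent. This holds for every such $p$, which contradicts the spanning property. By (F1), the number of corners in a level set is bounded by some $M$.

Let $\mathcal E$ be the semialgebraic set of pairs $(\beta,\eps)\in[0,\infty)\times(0,\infty)$ for which there are a corner $(x,t)$ and a point $y$ with
\[
h(x,t)=\eps,\qquad\|y\|\le R+1,\qquad\|\nabla_yf(x,y)\|_\infty\le\eps,\qquad f(x,y)=t+\beta\eps .
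\]
Fix $\eps$ and one corner. By (F5), the possible values of $f(x,y)$ have measure at most $C\eps$, with $C$ depending only on $n,d,R$. So the section $\mathcal E_\eps=\{\beta:(\beta,\eps)\in\mathcal E\}$ has measure at most $MC$. By Fatou's lemma, $\liminf_j\mathcal E_{1/j}$ has finite measure. Fix $\beta\ge0$ outside this set. The semialgebraic set $\{\eps:(\beta,\eps)\in\mathcal E\}$ misses a sequence tending to zero, so it misses an interval $(0,\bar\eps)$. By (F2) and (F6), we may shrink $\bar\eps$ so that $0\notin\conv V(x,t)$ whenever $0<h(x,t)<\bar\eps$.

Now let $\|w\|\le R+1$ and $H(w)=\Phi(w)=\eps\in(0,\bar\eps)$, and put $t=f(w)-\beta\eps$. On the unit sphere,
\[
a(x,f(w),p)-\eps b(p)=a(x,t,p)-\eps .
\]
Hence $h(x,t)=\eps$, and the maximizers for $H(w)$ and $h(x,t)$ coincide. Also $\|\nabla_yf(w)\|_\infty\le\Phi(w)=\eps$. The choice of $\beta$ and $\bar\eps$ gives
\begin{equation}\label{nocorner}
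\dim\operatorname{span}V(x,t)\le m,\qquad0\notin\conv V(x,t).
\end{equation}

\textbf{Step 3: a subgradient inequality.} Let $\|w\|\le R+1$, $\Phi(w)=\eps\in(0,\bar\eps)$ and $\xi\in\partial\Phi(w)$. We claim that
\begin{equation}\label{rep}
\xi=\sum_{i=1}^m\lambda_i\nabla_w\big[a(x,f(w),p^i)\big]+\sum_{j\in I}\lambda_j'\nabla g_j(w),\qquad
\Lambda:=\sum_{i=1}^m\lambda_ib(p^i)+\sum_{j\in I}\lambda_j'\ge1 .
\end{equation}
Here the weights are nonnegative, all $p^i$ and $g_j$ are active, and $|I|\le m+n+1$. The sums over $i$ are omitted if $H(w)<\eps$.

By (F6), $\xi$ is a convex combination of active gradients. Carath\'eodory's theorem reduces the part coming from the $g_j$ to $m+n+1$ terms. Since $\nabla_{(x,t)}a$ does not depend on $t$, the part coming from $H$ is $\alpha\mathcal J^\top v$. Here $\alpha\in[0,1]$ is its total weight, $\mathcal J$ is the Jacobian of $w\mapsto(x,f(w))$, and $v$ belongs to the compact set
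\[
\mathcal V=\conv\{\nabla_{(x,t)}a(x,t,p)/b(p):\ \|p\|=1,\ p\text{ active}\}.
\]
By Eq.~\eqref{nocorner}, $\mathcal V$ lies in an $m$-dimensional subspace and does not contain $0$. Let $\rho\in(0,1]$ be minimal with $\rho v\in\mathcal V$. Within that subspace, $\rho v$ lies on a supporting hyperplane of $\mathcal V$, which has dimension $m-1$. So $\rho v$ is a convex combination of $m$ generators. This gives Eq.~\eqref{rep} with $\Lambda=\alpha/\rho+1-\alpha\ge1$.

Rescale each $p^i$ so that a coordinate of largest modulus equals one, and adjust $\lambda_i$ by homogeneity. Then $p^i$ has $n$ free coordinates in $[-1,1]$, and $b(p^i)\ge1$. Consider
\[
A=\sum_{i}\lambda_i\,a(x,f(w),p^i)+\sum_{j\in I}\lambda_j'g_j(w),\qquad B=\sum_i\lambda_ib(p^i)+\sum_{j\in I}\lambda_j'
\]
as polynomials in the weights and in $u$, where $u$ consists of $w$ and the free coordinates of the $p^i$. Adding dummy variables if needed, $u$ has $m+n+mn=N$ coordinates and there are $q=2m+n+1$ weights. The degree in $u$ is at most $2d+1$. Only finitely many pairs $(A,B)$ arise.

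Divide the weights in Eq.~\eqref{rep} by $\Lambda$. The resulting point has $B=1$ and weights in $[0,1]$, so it lies in a fixed compact subset of $\{B=1\}$. At this point $A/B=\eps$ and $\nabla(A/B)=\nabla(A-\eps B)$. The derivatives in the weights vanish because all terms are active. The derivatives in $p^i$ vanish because $a(x,f(w),\cdot)-\eps b$ is nonpositive on $\R^{n+1}$ and zero at $p^i$. The derivative in $w$ is $\xi/\Lambda$. After shrinking $\bar\eps$, Lemma~\ref{grad} therefore gives
\begin{equation}\label{kl}
\|\xi\|\ge c\,\Phi(w)^{1-1/\kappa}.
\end{equation}
Since $q+2\le N+3$ and $4d+2\le5d$, we have $\kappa\le2\cdot2^{2N+3}(5d)^N2^{N+3}=K/2$.

\textbf{Step 4: the error bound.} Let $\|w\|\le R$ and $0<\Phi(w)<\bar\eps$. Put $r=\min\{1,\dist(w,\Omega_0)\}$ and $\ell=2\Phi(w)^{1/\kappa}/r$. The continuous coercive function $\Phi^{1/\kappa}+\ell\|\cdot-w\|$ has a minimizer $\hat w$. Comparison with $w$ gives $\|\hat w-w\|\le r/2$ and $\Phi(\hat w)\le\Phi(w)$. In particular $\hat w\notin\Omega_0$, so $\Phi(\hat w)>0$. Fermat's rule yields $\xi\in\partial\Phi(\hat w)$ with
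\[
\kappa^{-1}\Phi(\hat w)^{1/\kappa-1}\|\xi\|\le\ell .
\]
By Eq.~\eqref{kl}, $\ell\ge c/\kappa$, that is, $r\le C\Phi(w)^{1/\kappa}$. Together with Eq.~\eqref{res} and $2\kappa\le K$, this proves the proposition for small $\eps$. For the remaining $\eps$ it holds because $\dist(\cdot,\Omega_0)$ is bounded on the ball of radius $R$.\qed

\subsection{Proof of Theorem~\ref{rate}}
(a) For each $b$, the sets $\{P_k\le b\}$ are bounded uniformly in $k$. For level-bounded $f$ this was shown above. If $F$ is level-bounded, the semialgebraic function $r\mapsto\min\{F(x,y):x\in\X,\|y\|=r\}$ tends to infinity. It then eventually exceeds a positive power of $r$, and Eq.~\eqref{b1} gives the claim. The proof of Theorem~\ref{main}(a),(b) used only this boundedness and $\eta_k\to0$, so the schedule is valid.

The set $\Gamma^*$ is nonempty, because $\Gamma$ is closed and one objective is level-bounded. Proposition~\ref{basic} at a point of $\Gamma^*$ gives $v_k\le v^*+C\theta_k$.

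Let $P_k(w)\le v^*+1$. By Eq.~\eqref{b2}, $F(w)\le P_k(w)+C\eta_k$. Proposition~\ref{eb}, with the constraints of $\X$, gives $\dist(w,\Gamma)\le C\eps_k^{1/K}$. Since $F$ is Lipschitz on bounded sets,
\[
v^*\le P_k(w)+C\big(\eta_k+\eps_k^{1/K}\big).
\]
Taking the infimum over $w$ gives the lower bound on $v_k$. Moreover $F(w_k)-v^*\le C(\theta_k+\eta_k)+\delta_k$. Apply Proposition~\ref{eb} again with the additional constraint $F-v^*\le0$. Now $\Omega_0=\Gamma^*$, and the distance estimate follows.

(b) We make the scale of $y$ an additional UL variable. The functions
\[
\check f(x,\rho,u)=\rho^df(x,u/\rho),\qquad\check F(x,\rho,u)=\rho^dF(x,u/\rho)
\]
are polynomials of degree at most $2d$. Let $\check\Omega_\eps$ be the sets in Proposition~\ref{eb} for $\check f$, with UL variable $(x,\rho)$ and the constraints of $\X$. Taking $\rho=1$ shows $\check\Omega_0\ne\emptyset$.

Let $\theta$ be small, $\eps=2\theta^{(d+3)K'}$, and $w\in\Gamma_\eps$ with $\|y\|\le1/\theta$. The point $(x,\theta,\theta y)$ lies in a fixed ball. It belongs to $\check\Omega_\eps$, since for all $z$
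\[
\check f(x,\theta,\theta y)-\check f(x,\theta,z)\le\theta^d\eps\big(1+\|z\|^2/\theta^2\big)\le\eps(1+\|z\|^2).
\]
So it is within $C\theta^{d+3}$ of some $(x',\rho',u')\in\check\Omega_0$. For small $\theta$ we have $\rho'\ge\theta/2$, and hence $w'=(x',u'/\rho')\in\Gamma$. On the part of a fixed ball where $\rho\ge\theta/2$, the maps $(x,u/\rho)$ and $\rho^{-d}\check F$ have Lipschitz constants at most $C\theta^{-d-1}$. Therefore
\[
\|w-w'\|+|F(w)-F(w')|\le C\theta^2\le\theta .
\]
This shows $\omega(\theta)\ge2\theta^{(d+3)K'}$ for small $\theta$, so Theorem~\ref{main}(c) applies. Eq.~\eqref{casec}, at minimizers of $P_k$, gives $v_k\ge v^*-\theta_k-2\zeta_k$. If $\Gamma^*\ne\emptyset$, Proposition~\ref{basic} gives $v_k\le v^*+C\theta_k$.\qed

\subsection{Proof of Theorem~\ref{lower}}
Chains of powers are the classical source of large \L ojasiewicz exponents \cite{kollar,basu}. We run one chain in each of $m+1$ wells of $f(x,\cdot)$, reusing the same $n$ variables, and link the chains through $x$.

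\textbf{Step 1: construction.} Put $p=2\lfloor d/12\rfloor$ and $q=2\lfloor d/(8m)\rfloor$. These are positive even integers with $d/12\le p\le d/6$ and $d/(8m)\le q\le d/(4m)$. Set $x_{m+1}=0$ and
\[
g=\prod_{i=1}^m(y_n-2i),\qquad\ell_i=\prod_{j\ne i}(y_n-2j),\qquad a=\sum_{i=1}^mx_i^p\ell_i .
\]
Let $u_j=y_j$ for $j<n$, and $u_n=g$. Define
\begin{align*}
U&=(u_1-a)^2+\sum_{j=2}^n(u_j-u_{j-1}^p)^2,&
Q&=16U+\sum_{i=1}^mx_{i+1}\ell_i^q-g^q+g^{2q},\\
W&=(x_1-y_1^p)^2+\sum_{j=2}^n(y_{j-1}-y_j^p)^2,&
f&=WQ,\qquad F=y_n .
\end{align*}
Take $\X=[0,\rho]^m$, with $0<\rho\le1/(8m)$ so small that $|a|\le1/4$ whenever $x\in\X$ and $1\le y_n\le2m+1$.

We have $\deg W\le d/3$ and $\deg Q\le\max\{2(p+m),2qm\}\le d/2$, so $\deg f\le d$. An upper bound on $W$ bounds $y_1,\dots,y_n$ in turn. An upper bound on $Q$ bounds $g$ and $U$, hence $y_n$ and $a$, and then $y_1,\dots,y_{n-1}$. Thus $W$ and $Q$ tend to infinity with $\|y\|$, uniformly on $\X$, and $f$ is level-bounded.

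If $2i$ is a root of $g$ nearest to $y_n$, then $|y_n-2j|\ge1$ for $j\ne i$. Consequently
\begin{equation}\label{near}
|\ell_i|\ge1,\qquad|y_n-2i|\le|g|,\qquad|\ell_j|\le|g|\quad(j\ne i).
\end{equation}
Since $Q\le0$ forces $|g|\le1$, it also forces $1\le y_n\le2m+1$.

\textbf{Step 2: the negative wells are shallow.} Put $M=qp^n$. We claim that there is $C_0>0$ such that, if $x\in\X$, $Q(x,y)<0$ and $i$ is as in Eq.~\eqref{near}, then
\begin{equation}\label{shallow}
Q(x,y)\ge x_{i+1}-C_0x_i^M .
\end{equation}
Indeed, $Q<0$ gives $|g|<1$ and $16U<g^2$. Each difference that is squared in $U$ thus has modulus at most $|g|/4$. Forward induction from $|a|\le1/4$ gives $|u_j|\le1/2$ for all $j$. If $j\ge2$ and $|u_j|\ge|g|$, then
\[
|u_{j-1}|^p\ge\tfrac34|u_j|\qquad\text{and}\qquad|u_{j-1}|\ge2|u_{j-1}|^p\ge|g| .
\]
Backward induction from $u_n=g$ now yields $|a|\ge\frac34|u_1|\ge\frac34|g|$ and $|g|\le C|a|^{p^{n-1}}$. By Eq.~\eqref{near},
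\[
|a|\le Cx_i^p+m\rho|g|\le Cx_i^p+|a|/6 .
\]
So $|a|\le Cx_i^p$ and $g^q\le C_0x_i^M$. As $Q\ge x_{i+1}-g^q$, Eq.~\eqref{shallow} follows. In particular $Q(0,\cdot)\ge0$.

\textbf{Step 3: the solution set.} Let $x\in\X\setminus\{0\}$, and let $i$ be the largest index with $x_i>0$. At $y_n=2i\pm1$ the polynomial $g$ has opposite signs and modulus at least one. Hence $g=a^{p^{n-1}}$ at some $y_n\in(2i-1,2i+1)$. This point is not $2i$, where $g=0$ and $a\ne0$. So $0<|g|\le1/4$. Choosing $y_j=a^{p^{j-1}}$ for $j<n$ makes $U=0$. Since $x_{i+1}=0$, Eq.~\eqref{near} gives
\[
Q\le g^q(m\rho-1+g^q)<0 .
\]
The set $\{Q(x,\cdot)<0\}$ is open and $W(x,\cdot)$ has finitely many zeros, so $\min f(x,\cdot)<0$. Thus $Q<0$, and hence $F\ge1$, on $S(x)$. For $x=0$ we have $f\ge0$ and $S(0)=\{0\}\cup\{Q(0,\cdot)=0\}$. Therefore $v^*=0$ and $\Gamma^*=\{0\}$.

\textbf{Step 4: nearly feasible points.} For small $t>0$ define $w(t)\in\X\times\R^n$ by
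\[
y_n=-t,\qquad y_j=t^{p^{n-j}}\ \ (j<n),\qquad x_1=t^{p^n},\qquad x_{i+1}=C_0x_i^M\ \ (i<m).
\]
Then $W=0$, $f=0$ and $F=-t$ at $w(t)$. By Eq.~\eqref{shallow}, $Q(x(t),\cdot)\ge-C_0x_m^M$. Since $W$ is bounded on $\{Q<0\}$, there is $C_1>0$ with
\[
\min f(x(t),\cdot)\ge-C_1t^\alpha,\qquad\alpha=p^nM^m=p^{mn+n}q^m .
\]
We have $\alpha\ge\frac32L$ and $\alpha\ge8$, so $\alpha-1\ge L$.

Define $t_k$ by $C_1t_k^{\alpha-1}=\mu_{k,2}$. Since $\eps_k\le2\mu_{k,2}$, we have $t_k\ge c\,\eps_k^{1/L}$. Also $s_k(w(t_k))\ge\mu_{k,2}(1-t_k)$. For large $k$ this gives
\[
v_k\le-t_k+\tfrac n2\theta_kt_k^2-\tau_k\ln(1-t_k)\le-t_k/2,
\]
which is the first assertion. Minimizers $w_k$ exist because $P_k$ is lower semicontinuous with bounded domain. By Eq.~\eqref{slack} and $\mu_{k,1}\le\mu_{k,2}$,
\[
v_k=P_k(w_k)\ge-\|w_k\|-\ln\big(1+\|w_k\|^2/2\big)\ge-2\|w_k\| .
\]
Hence $\dist(w_k,\Gamma^*)=\|w_k\|\ge t_k/4$, which is the second assertion.\qed

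\end{document}
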